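\documentclass[aps,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\parskip=\medskipamount
\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Spectral statistics of self-similar dendrimers:\\
undecidable gaps for many repeat units, singular densities for one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalues of dendrimers, i.e.\ of finite trees grown generation by generation from a finite list of repeat units. We prove that no algorithm can decide from the growth rule whether the spectra of all generations stay a positive distance away from the energy $1$. This holds for unweighted trees with vertex degrees at most three, both for the adjacency matrix and for the Laplacian with a tethered root. It holds even when a suitable long list of repeat units is fixed and only the end groups vary. Thus the spectral gap is undecidable already for free fermions on self-similar trees. If larger degrees are allowed, the result for the adjacency matrix extends to every nonzero totally real algebraic integer, while at the energy $0$ the problem is decidable. We also prove that the limiting spectral density of every dendrimer with a single repeat unit is singular: either it is purely atomic, or it consists of finitely many atoms and a nonzero singular continuous part.
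\end{abstract}

\maketitle

\section{Introduction}

In the harmonic approximation a polymer molecule is a graph. The eigenvalues of its adjacency matrix are its resonances, or tight-binding energies, and the eigenvalues of its Laplacian are its relaxation rates. Dendrimers are attractive for such calculations because they have no loops and no disorder, and because each generation is assembled from the previous one by a fixed rule. One therefore expects that their spectra can be read off from the rule.

For the most symmetric rules this is so. The spectrum of a generalized Bethe tree reduces to the spectra of tridiagonal matrices \cite{rojo}. In this way Kovaleva, Maximov, Nechaev and Valba \cite{kmnv} found that a large full binary tree has a peak of weight $1/(2^j-1)$ at $2\sqrt2\cos(\pi i/j)$ for every reduced fraction $0<i/j<1$. Other constant and periodic branching numbers are treated in \cite{deford}. The same hierarchy of peaks occurs in ensembles of linear chains with random lengths \cite{akn}. The authors of \cite{kmnv} asked how far this hierarchical statistics extends beyond linear polymers, attributed it to number theory, and proposed dendrimers as simple deterministic substitutes for disordered chains.

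In the present work we consider general self-similar dendrimers and ask the most basic question about their spectra: does a given energy lie in a gap? Our main result, Theorem~\ref{th:main}, is that no algorithm answers it. At the energy $1$ this is true for trees of maximal degree three, for both matrices. For the adjacency matrix and larger degrees it is true at every nonzero totally real algebraic integer, that is, at every nonzero eigenvalue of a finite tree \cite{salez}. Zero is a genuine exception (Theorem~\ref{th:zero}). The examples need many repeat units. For a single repeat unit of arbitrary shape we show that one feature of the binary tree is universal: the spectral density is always singular, although it may have no peaks at all (Theorem~\ref{th:one}).

The undecidability of a spectral gap was discovered by Cubitt, P\'erez-Garc\'ia and Wolf for two-dimensional spin systems \cite{cpw}, and extended to spin chains in \cite{bausch}. There the computation is encoded in a many-body interaction. For one-particle operators, Grabowski showed that the existence of zero modes is undecidable on a product of lamplighter groups \cite{grabowski}. In our setting there is no interaction, all bonds are equal and the graph is a tree. The surface of the molecule is essential: the infinite trees of finite cone type studied in \cite{klw} have finitely many spectral bands. The description of self-similar spectra by iterated rational maps, which we use throughout, is developed in general form in \cite{sabot}.

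The proof has two parts. First we show that, at the energies in question, the Green functions of successive generations can follow an orbit of any rational map with rational coefficients. At the energy $1$ this is elementary; at the other energies it rests on a theorem of Salez \cite{salez}. Then we construct a rational map which runs a counter machine and falls into an attracting fixed point when the machine halts. The alternate copying between two registers used there is due to Branicky \cite{branicky}. Robust analytic simulations and noncomputable basins of attraction appear in \cite{gcb,gz}. Those constructions use transcendental functions or continuous time, and neither is available here. Moreover, a single coincidence of two poles in the tree recursion would put a peak at the very energy we are testing, so the computation has to avoid all such coincidences.

\section{Graphs under consideration: self-similar dendrimers}

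All trees are finite and rooted. The matrix $H$ of a tree $T$ is either its adjacency matrix or its \emph{tethered Laplacian}. In the latter the root is tied to a wall by one more spring, so that $H_{vv}$ is one plus the number of children of $v$. Tethering has rank one and does not change the limiting density. We write $\sigma(T)$ for the spectrum of $H$.

\begin{mydef}
A \emph{repeat unit} is a tree whose vertices may carry \emph{sites}, each site having a type in $\{1,\dots,k\}$. A \emph{rule} consists of repeat units $B_1,\dots,B_k$ and trees $T_{0,1},\dots,T_{0,k}$, the \emph{end groups}. The dendrimer $T_{n+1,i}$ is obtained from $B_i$ by joining, for each site of type $j$, the root of a new copy of $T_{n,j}$ by an edge to the vertex carrying the site. Let $M_{ij}$ be the number of sites of type $j$ in $B_i$. We require $M$ to be primitive, with Perron root $\theta>1$.
\end{mydef}

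The full binary tree has $k=1$, and its unit is one vertex with two sites. We say that a rule is \emph{gapped at $\lambda$} if
\be
\inf_{n,i}\ \dist\bigl(\lambda,\sigma(T_{n,i})\bigr)>0 .
\label{eq:gap}
\ee
Let $N_{n,i}$ be the number of vertices of $T_{n,i}$, and let $\nu_{n,i}$ count its eigenvalues with multiplicity. The \emph{spectral density} is the measure $\rho=\lim_n\nu_{n,i}/N_{n,i}$, and its atoms are the \emph{peaks}.

For a vertex $v$, let $x_v(z)$ be the $(v,v)$ entry of $(z-H)^{-1}$ for the branch formed by $v$ and its descendants. Write $x_{n,i}$ for this function at the root of $T_{n,i}$. By the Schur complement formula,
\be
x_v=\Bigl(z-H_{vv}-\sum_{v'\ \text{child of}\ v}x_{v'}\Bigr)^{-1},
\qquad \det(z-H)=\prod_v x_v^{-1}.
\label{eq:rec}
\ee
Each $x_v$ is a convex combination of functions $1/(z-E)$ with real $E$. Its poles are therefore simple and cannot cancel in a sum. Hence the recursion holds at every real $z$ with values in $\RR\cup\{\infty\}$, if $1/0=\infty$, $1/\infty=0$, and every sum with an infinite term is infinite. If $l\ge2$ children of $v$ have the value $\infty$, we say that there are $l-1$ \emph{collisions} at $v$. Part (a) of the next lemma is well known, see \cite{jacobs,salez2}.

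\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The multiplicity of $z\in\RR$ in $\sigma(T)$ is the total number of collisions, plus one if the root has the value $\infty$.
\item[(b)] The limit $\rho$ exists and does not depend on $i$. There are $\kappa_j>0$ such that $\rho(I)=\theta^{-n}\sum_j\kappa_j\nu_{n,j}(I)+O(\theta^{-n})$, uniformly over all intervals $I$.
\item[(c)] If $T_{n,j}$ has $C_j$ collisions at $z$, then $\rho(\{z\})\ge\theta^{-n}\sum_j\kappa_jC_j$.
\item[(d)] If the rational functions $x_{n,i}$ have degree $o(\theta^n)$, then $\rho$ is purely atomic.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $x_v$ vanishes exactly when some child of $v$ has a pole, and the zero is then simple. By \eq{eq:rec}, the multiplicity is the number of vertices with a pole minus the number of vertices with a zero. This is the stated count.

(b) For $l>n$ the tree $T_{l,i}$ consists of $(M^{l-n})_{ij}$ copies of each $T_{n,j}$ and $O(\theta^{l-n})$ other vertices. By the Perron--Frobenius theorem, $(M^{l-n})_{ij}/N_{l,i}\to\kappa_j\theta^{-n}$ as $l\to\infty$, with $\kappa_j>0$ independent of $i$ and $n$. By interlacing, deleting a row and the corresponding column changes the number of eigenvalues in $I$ by at most one. So the normalized distribution functions are uniformly Cauchy, and the estimate follows.

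(c) The collisions in all copies of the $T_{n,j}$ contribute to the multiplicity in $T_{l,i}$. Let $l\to\infty$.

(d) Every eigenvalue is a pole of some $x_v$. Generation $l$ adds a bounded number of new functions $x_v$, of degree $O(\max_j\deg x_{l-1,j})$. So $T_{n,j}$ has $o(\theta^n)$ distinct eigenvalues. By (a) and (c), the total weight of the peaks is at least $\theta^{-n}\sum_j\kappa_j(N_{n,j}-o(\theta^n))$. This tends to $1$ by (b).
\end{proof}

\section{Results}

\subsection{Many repeat units: the gap is undecidable}

A counter machine has finitely many control states and finitely many nonnegative integer counters, which it can increase, decrease and test for zero. Its input $m\ge1$ is the initial value of one counter. There is a fixed machine for which the set of inputs on which it halts is undecidable \cite{minsky}.

\begin{theorem}\label{th:main}
Let $H$ be the adjacency matrix and $\lambda$ a nonzero totally real algebraic integer, or let $H$ be the tethered Laplacian and $\lambda=1$. For every counter machine $\calM$ there are repeat units $B_1,\dots,B_k$, and an algorithm which turns $m\ge1$ into end groups, with the following properties.
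\begin{enumerate}
\item No $T_{n,i}$ has the eigenvalue $\lambda$, and $\rho$ is purely atomic. If $\lambda=1$, all vertex degrees are at most three.
\item If $\calM$ halts on $m$, the rule is gapped at $\lambda$. In particular $\lambda\notin\supp\rho$.
\item If $\calM$ does not halt on $m$, then $\dist(\lambda,\sigma(T_{n,i}))=O(2^{-n})$ for every $i$, and the peaks of $\rho$ accumulate at $\lambda$.
\end{enumerate}
Consequently, for one fixed list of repeat units, neither \eq{eq:gap} nor the statement $\lambda\in\supp\rho$ can be decided from the end groups.
\end{theorem}

Consider the free-fermion Hamiltonian $\sum_{v,v'}(H-\lambda)_{vv'}\,\psi^\dagger_v\psi_{v'}$ on $T_{n,i}$. By statement 1 it has a unique ground state, and its excitation gap is $\dist(\lambda,\sigma(T_{n,i}))$. So the theorem also concerns the gap above the ground state, as in \cite{cpw}.

\subsubsection{Arithmetic with branches}

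Define the \emph{signal} of a vertex as $y_v=x_v/\lambda$ for the adjacency matrix, and $y_v=1+x_v$ for the Laplacian. At $z=\lambda$ the recursion \eq{eq:rec} becomes $y_v=\gamma(\sum_{v'}y_{v'})$, where
\be
\gamma(y)=\frac1{\lambda^2(1-y)}\quad\text{(adjacency)},\qquad
\gamma(y)=1-\frac1y\quad\text{(Laplacian)}.
\ee
A \emph{formula} is built from variables and the constant $1$ by addition and by $S(y)=-1/y$. It is evaluated in $\RR\cup\{\infty\}$. It is \emph{regular} at a point if none of its additions has two infinite arguments there. Every rational constant is given by a regular formula, since $-1=S(1)$ and $\mp1/l=S(\pm l)$. The group $PSL_2(\QQ)$ is generated by $S$ and the rational translations. Hence each of its elements is given by a formula which is regular everywhere. We always use such formulas for $y/4$ and for $4S(y)$.

\begin{lemma}\label{lem:gates}
From a formula one can compute a repeat unit, with one site of type $j$ for each occurrence of the $j$-th variable, whose root signal at $z=\lambda$ is the value of the formula at the signals of the attached branches. If the formula is regular at these signals, there is no collision in the unit. The two arguments of an addition are attached to the same vertex. For $\lambda=1$, every vertex has at most two children.
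\end{lemma}

\begin{proof}
It suffices to realize $1$, addition and $S$; a bare variable $y$ is read as $S(S(y))$.

Let $\lambda=1$. In both cases $\gamma^3$ is the identity. So a path of three vertices, with both arguments attached to its last vertex, is an adder. The map $\gamma_*(y)=1/(1-y)$ equals $\gamma$ or $\gamma^2$, so it is realized by a path of one or two vertices. Finally $1=\gamma_*(0)$ and $S(y)=\gamma_*(y+1)$.

For general $\lambda$ we use Salez's theorem \cite[Eq.~(5)]{salez}: the smallest set which contains $0$, and contains $\gamma(a_1)+\dots+\gamma(a_l)$ whenever it contains $a_1,\dots,a_l\ne1$, is the field $\QQ(\lambda^2)$. In other words, every element of this field is a sum of root signals of trees in which all signals are finite. Hanging such trees on a vertex, we make it apply $\gamma_a(y)=1/(\lambda^2(a-y))$, for any $a\in\QQ(\lambda^2)$, to the sum $y$ of the signals of its other children. Now
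\[
\gamma_0(\gamma_a(y))=y-a,\qquad \gamma_0(\gamma_0(y)+a)=\frac{y}{1-\lambda^2ay}.
\]
The first map gives the adder for $a=0$, and the constant $1$ for $a=-1$ and an empty sum. The two families together generate $PSL_2(\QQ(\lambda^2))$, which contains $S$.

In each construction, the only vertex which can have two children with infinite signals is the input vertex of an adder.
\end{proof}

Formulas contain no subtraction, so we keep every number together with its negative.

\begin{lemma}\label{lem:dual}
Let $f=P/Q$, where $P,Q$ are polynomials in $y=(y_j)$ with rational coefficients. There are formulas $f^+$ and $f^-$ in the variables $y_j^+,y_j^-$ with the following property. For every real vector $y$ with $Q(y)\ne0$, they are regular at $y^\pm=\pm y$ and take the values $\pm f(y)$.
\end{lemma}

\begin{proof}
An expression built with sums, negatives and reciprocals is translated by the rules
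\[
(f_1+f_2)^\pm=f_1^\pm+f_2^\pm,\qquad(-f)^\pm=f^\mp,\qquad(1/f)^\pm=S(f^\mp),
\]
and $a^\pm=\pm a$ for constants. Products are obtained from the classical identities
\[
a^2=a+\Bigl(\frac1{a-1}-\frac1a\Bigr)^{-1},\qquad ab=\frac{(a+b)^2-(a-b)^2}{4}.
\]
These hold for all real $a,b$, including $a=0$ and $a=1$, and never add two infinite terms. Finally $f=P\cdot(1/Q)$.
\end{proof}

\subsubsection{A rational map which runs a counter machine}

Describe a configuration of $\calM$ by a vector $a\in\mathbb Z_{\ge0}^r$. It has one coordinate for each counter, and one for each control state, equal to $1$ for the current state and $0$ for the others. Put $\beta_j(a)=\min(a_j,1)$. The computation then has the form
\be
a^{(t+1)}=a^{(t)}+\Delta\bigl(\beta(a^{(t)})\bigr),\qquad \Delta:\{0,1\}^r\to\{-1,0,1\}^r .
\ee
Let the first coordinate belong to the halting state, in which $\Delta=0$. So $\calM$ halts if and only if $a_1^{(t)}=1$ for some $t$. All norms below are maximum norms, and $\|a^{(0)}\|\le m$. Extend $\Delta$ to a multilinear polynomial map. It satisfies $\|\Delta\|\le1$ on $[0,1]^r$.

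Let $Y=(u,c,s,h,\xi,\eta,R)$, where $u,c,s,h\in\RR$ and $\xi,\eta,R\in\RR^r$. Put
\[
p=\frac{u^2}{u^2+s^4},\qquad q=\frac{u^2}{u^2+c^4},\qquad b_j=\frac{R_j}{1+R_j},\qquad\omega=h^2+R_1^2 ,
\]
and define the rational map $Y'=\Phi(Y)$ by
\be
\begin{gathered}
u'=\frac u{1+u},\qquad c'=c-us,\qquad s'=s+uc,\qquad h'=\frac{8\omega}{1+\omega},\\
R_j'=\frac{4\xi_j^2R_j+u}{1+4u\,\xi_j^2R_j},\qquad
\eta'=\eta+p\,\bigl(\xi+\Delta(b)-\eta\bigr),\qquad
\xi'=\xi+q\,(\eta-\xi).
\end{gathered}
\label{eq:Phi}
\ee
The pair $(c,s)$ is a clock which turns more and more slowly, and opens the gates $p$ and $q$ in alternation. The vector $\xi$ holds the configuration, $R$ performs the zero tests, and $\eta$ receives the next configuration. The variable $h$ will remember that the machine has halted.

Write the components of $\Phi$ as $\Phi_i=1+P_i/Q_i$, where $Q_i$ is the product of the denominators displayed above which occur in $\Phi_i$. In particular $Q_i=1+\omega$ for the component $h$. We start at time $n_0$ from
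\be
u=R_1=\dots=R_r=1/n_0,\qquad(c,s)=(1,-1),\qquad h=0,\qquad\xi=\eta=a^{(0)} .
\label{eq:start}
\ee
A \emph{pseudo-orbit} is a finite or infinite sequence $Y_{n_0},Y_{n_0+1},\dots$ which starts at \eq{eq:start} and satisfies $\|Y_{n+1}-\Phi(Y_n)\|\le n^{-5}$. We take $n_0=m+N$, where $N$ is a sufficiently large integer. In the next two lemmas, $N$ and the constants in $O(\cdot)$ depend only on $\calM$.

\begin{lemma}\label{lem:machine}
\begin{enumerate}
\item[(a)] Along every pseudo-orbit, $Q_i(Y_n)\ge1/(2n^2)$ and $\|\Phi(Y_n)\|=O(n)$. In particular, every finite pseudo-orbit extends to an infinite one.
\item[(b)] An infinite pseudo-orbit has $\omega_n\ge1$ for some $n$ if and only if $\calM$ halts on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction $1/u_{n+1}=1/u_n+1+O(n^{-3})$, so $|1/u_n-n|\le1$. Up to $O(n^{-5})$, each step multiplies $c+\mathrm is$ by $1+\mathrm iu_n$. Hence $1\le|c_n+\mathrm is_n|\le2$, and the argument $\varphi_n$ of this number satisfies
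\be
\varphi_{n+1}-\varphi_n=\frac1n+O(n^{-2}),\qquad\varphi_n=-\frac\pi4+\ln\frac n{n_0}+O(1/n_0).
\label{eq:clock}
\ee
In particular $\min(p,q)\le4u^2$.

For $X\ge0$ and $0<u<1$, the number $W=(X+u)/(1+uX)$ satisfies
\be
u\le W\le1/u,\qquad W\le X+u,\qquad1/W\le1/X+u .
\label{eq:test}
\ee
Taking $X=4\xi_j^2R_j$, we get $1/(2n)\le R_{j,n}\le2n$. So $b\in[0,1]^r$ and $\|\Delta(b)\|\le1$.

Next, $\eta'-\xi'=(1-p-q)(\eta-\xi)+p\Delta(b)$, and $p+q\le1+4u^2$. Thus $L_n=\max(1,\|\eta_n-\xi_n\|)$ satisfies $L_{n+1}\le(1+4u_n^2)L_n+2n^{-5}$. It follows that $\|\eta_n-\xi_n\|\le2$ and $\|\xi_n\|\le m+3(n-n_0)\le3n$. These bounds give $\|\Phi(Y_n)\|=O(n)$. Each $Q_i$ has at most one factor $u^2+s^4$ or $u^2+c^4$, and its other factors are at least $1$. This proves (a).

(b) Let $\tau_l$ be the first time at which $\varphi_n\ge-\pi/4+l\pi/2$, and call $[\tau_l,\tau_{l+1})$ stage $l$. By \eq{eq:clock}, $\tau_0=n_0$ and $4\le\tau_{l+1}/\tau_l\le5$. During an even stage $|c|\ge|s|$, so $q=O(\tau_l^{-2})$. The angle passes a multiple of $\pi$ near the time $e^{\pi/4}\tau_l\approx2.19\,\tau_l$, with steps smaller than $1/(2\tau_l)$. Therefore $s^2\le u$, i.e.\ $p\ge1/2$, at no fewer than $\sqrt{\tau_l}/2$ times of the stage, all later than $2\tau_l$. During an odd stage the same holds with $p$ and $q$ exchanged.

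Put $\delta_t=\|\xi_{\tau_{2t}}-a^{(t)}\|$, so that $\delta_0=0$. We claim that
\be
\delta_t\le1/8\quad\text{implies}\quad\delta_{t+1}\le\delta_t+O(1/\tau_{2t}).
\label{eq:claim}
\ee
Since $\sum_t1/\tau_{2t}=O(1/n_0)$, this gives $\delta_t\le1/8$ for all $t$.

Write $\tau=\tau_{2t}$. During stage $2t$ the vector $\xi$ moves by $O(1/\tau)$ in total, so it stays within $1/4$ of $a^{(t)}$. Thus $4\xi_j^2\le1/4$ if $a_j^{(t)}=0$, and $4\xi_j^2\ge2$ otherwise. By \eq{eq:test} we have, respectively,
\[
R_{j,n+1}\le\frac{R_{j,n}}4+O(1/\tau)\qquad\text{or}\qquad\frac1{R_{j,n+1}}\le\frac1{2R_{j,n}}+O(1/\tau).
\]
Both $R_j$ and $1/R_j$ are $O(\tau)$ at the start of the stage. So from time $2\tau$ to the end of the stage we have $b_n=\beta(a^{(t)})+O(1/\tau)$, and
\be
\xi_n+\Delta(b_n)=\xi_\tau+a^{(t+1)}-a^{(t)}+O(1/\tau).
\label{eq:target}
\ee
Up to $O(\tau^{-4})$, the final value of $\eta$ in this stage is a convex combination of $\eta_{2\tau}$ and the vectors \eq{eq:target}. The vector $\eta_{2\tau}$ lies within $O(1)$ of the others and has weight at most $2^{-\sqrt\tau/2}$. Hence $\eta$ ends the stage at the right-hand side of \eq{eq:target}. During stage $2t+1$ it moves by $O(1/\tau)$ in total. The same averaging argument shows that $\xi$ ends that stage within $O(1/\tau)$ of $\eta$. This proves \eq{eq:claim}.

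If $a_1^{(t)}=1$ for some $t$, then $1/R_1=O(1/\tau_{2t})$ in the later part of stage $2t$, so $\omega\ge1$. Suppose that $a_1^{(t)}=0$ for all $t$. Then $|\xi_1|\le1/4$ during even stages. This holds during odd stages too: there $\xi_1$ is, up to $O(n_0^{-4})$, a convex combination of its initial value and values of $\eta_1$, all of modulus at most $1/8+O(1/n_0)$. By \eq{eq:test}, $R_1=O(1/n_0)$, so $R_1\le1/20$ at all times. If $|h|\le1/20$, then $8\omega\le1/25$, so the bound $|h|\le1/20$ is preserved. Hence $\omega<1$ forever.
\end{proof}

\subsubsection{Halting as an attracting fixed point}

We add one more variable $w$, and put $\alpha=10^{-3}$ and
\be
\tilde\Phi_i=1+\frac{wP_iQ_i}{wQ_i^2+1+P_i^2},\qquad
\Theta=\frac{h^2}{4(1+w)}-\frac{4\alpha}{1+\alpha w}.
\label{eq:reg}
\ee
These denominators are positive for all real $Y$ and all $w\ge0$. The map which the dendrimer will iterate is
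\be
Y_i'=\Bigl(\frac4w+\frac1{\tilde\Phi_i}\Bigr)^{-1},\qquad w'=\Bigl(\frac4w+\Theta\Bigr)^{-1}.
\label{eq:Psi}
\ee

\begin{lemma}\label{lem:trap}
Start \eq{eq:Psi} at time $n_0$ from \eq{eq:start} and $w=2^{n_0}$. All coordinates of the orbit are finite, and $w_n>0$. If $\calM$ halts on $m$, then $(Y_n,w_n)\to0$. Otherwise $w_n\ge2^n$ for all $n$.
\end{lemma}

\begin{proof}
In terms of $g=1/w>0$ the map reads
\be
Y_i'=\frac{\tilde\Phi_i}{1+4g\tilde\Phi_i},\qquad
g'=\frac{4g^2}{g+\alpha}+\frac{h^2}4\,\frac g{1+g}.
\label{eq:g}
\ee
By \eq{eq:reg}, $|\tilde\Phi_i-1|\le\sqrt w/2$. Hence $1+4g\tilde\Phi_i\ge1+4g-2\sqrt g\ge3/4$. Since also $0<g'<\infty$, the first assertion follows. Where $Q_i\ne0$ we have
\be
\tilde\Phi_i-1=\frac{\Phi_i-1}{1+g\,\bigl(Q_i^{-2}+(\Phi_i-1)^2\bigr)}.
\label{eq:err}
\ee

Let $n_*\le\infty$ be the first time at which $\omega\ge1$. Before that time $h^2<1$, so \eq{eq:g} gives $g'\le(4g/\alpha+1/4)g\le g/2$. Thus $g_n\le2^{-n}$ for $n\le n_*$. Suppose that $Y_{n_0},\dots,Y_n$ is a pseudo-orbit and $n<n_*$. By Lemma~\ref{lem:machine}(a), \eq{eq:g} and \eq{eq:err},
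\[
\|Y_{n+1}-\Phi(Y_n)\|=O(n^52^{-n})\le n^{-5}.
\]
So $Y_n$ is a pseudo-orbit up to time $n_*$. If $n_*$ is finite, extend it to an infinite one. Lemma~\ref{lem:machine}(b) shows that $n_*<\infty$ if and only if $\calM$ halts. This settles the case in which it does not.

Let $n_*<\infty$. From now on we need no control over the simulation, only three implications.
\begin{enumerate}
\item[(i)] If $\omega\ge1$ and $g\le\alpha$, then $h'\ge3$, and so $\omega'\ge1$. Indeed, for the component $h$ we have $3\le\Phi_i-1\le7$ and $Q_i\ge1$. So \eq{eq:err} gives $\tilde\Phi_i\ge1+3/1.05$, and \eq{eq:Psi} gives $h'\ge3$.
\item[(ii)] If $h\ge3$ and $g\le\alpha$, then $g'\ge2g$, by the second term in \eq{eq:g}.
\item[(iii)] If $g\ge\alpha$, then $g'\ge2g$, by the first term in \eq{eq:g}.
\end{enumerate}
Hence $g$ at least doubles at every step from time $n_*+1$ on. So $w_n\to0$, then $\tilde\Phi_i\to1$, and finally $Y_n\to0$.
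\end{proof}

\subsubsection{Spectrum of the resulting dendrimer}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take one type for each of the $k=6r+10$ variables $Y_i^\pm,w^\pm$. Let $Z$ be the sum of the formulas $(y+y)$ over all these variables $y$. Using Lemma~\ref{lem:dual}, assign to the types $Y_i^\pm$ and $w^\pm$ the respective formulas
\be
S\Bigl(4S(w^\pm)+\bigl[S(\tilde\Phi_i^\pm)+Z\bigr]\Bigr),\qquad
S\Bigl(4S(w^\pm)+\bigl[\Theta^\mp+Z\bigr]\Bigr).
\label{eq:units}
\ee
Let $B_1,\dots,B_k$ be the units given by Lemma~\ref{lem:gates}. They do not depend on $m$. Because of $Z$, all $M_{ij}\ge2$, so $M$ is primitive and $\theta>1$. The end groups are the trees of the constant formulas for plus and minus the initial values in Lemma~\ref{lem:trap}. They are computable from $m$.

\emph{Statement 1.} At a point $(\pm Y,\pm w)$ with $w>0$ we have $Z=0$, and $4S(w^\pm)$ is finite. So the formulas \eq{eq:units} are regular there, and their values are plus and minus \eq{eq:Psi}. By induction, the root signals of generation $n$ at $z=\lambda$ are $\pm Y_{n_0+n}$ and $\pm w_{n_0+n}$. They are finite and no collision occurs, so $\lambda$ is not an eigenvalue by Lemma~\ref{lem:basic}(a). The degree bound comes from Lemma~\ref{lem:gates}.

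Each unit has, for each type, two sites of that type at the same vertex. Their branches contribute the same poles to \eq{eq:rec}, whence
\[
\deg x_{n+1,i}\le|B_i|+\sum_j(M_{ij}-1)\deg x_{n,j}.
\]
The Perron root of the matrix $(M_{ij}-1)$ is less than $\theta$. So $\rho$ is purely atomic by Lemma~\ref{lem:basic}(d).

\emph{Statement 2.} Let $F_z(y)$ be the vector of root signals of the $k$ units at a real energy $z$, when the attached branches have signals $y\in\RR^k$. At $y=0$ we have $\tilde\Phi_i=1$. So the square brackets in \eq{eq:units} are regular and finite, and the units have no collision at $(z,y)=(\lambda,0)$. Addition on the circle $\RR\cup\{\infty\}$ is continuous wherever at most one term is infinite. Going from the sites to the root, we find a neighborhood of $(\lambda,0)$ in which all signals are continuous and no collision occurs.

For small $y$, each component of $F_\lambda(y)$ equals $w^\pm/(4-w^\pm V)$, where the value $V$ of the square bracket is bounded. So $\|F_\lambda(y)\|\le\|y\|/2$ on a small closed cube $U$ centered at $0$. By compactness there is an open interval $J\ni\lambda$ such that, for $z\in J$ and $y\in U$, the units have no collision and $F_z(y)\in U$.

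If $\calM$ halts, Lemma~\ref{lem:trap} gives a generation $n_1$ whose vector of root signals at $\lambda$ lies in the interior of $U$. Shrink $J$ so that this vector lies in $U$ for all $z\in J$, and so that $J$ contains no eigenvalue of the finitely many trees with $n\le n_1$. The latter is possible by statement 1. By induction, for $z\in J$ no later tree has a collision or an infinite root signal. By Lemma~\ref{lem:basic}(a), $J$ contains no eigenvalue of any $T_{n,i}$.

\emph{Statement 3.} If $\calM$ does not halt, the root signal of type $j=w^+$ in generation $n$ is finite and at least $2^{n_0+n}$. But $|x_{n,j}(\lambda)|$ is at most the inverse distance from $\lambda$ to the poles of $x_{n,j}$. So there is a pole $\lambda_n\ne\lambda$ with $|\lambda_n-\lambda|=O(2^{-n})$. At $z=\lambda_n$, the two sites of the term $w^++w^+$ produce a collision in every $T_{n+1,i}$. By Lemma~\ref{lem:basic}(a) and (c), $\lambda_n\in\sigma(T_{n+1,i})$ and $\rho(\{\lambda_n\})>0$.
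\end{proof}

\subsubsection{The central energy}

The only tree eigenvalue not covered by Theorem~\ref{th:main} is zero, and it has to be excluded.

\begin{theorem}\label{th:zero}
For the adjacency matrix, there is an algorithm which decides whether a given rule is gapped at $0$.
\end{theorem}

\begin{proof}
At $z=0$ every $x_v$ is $0$ or $\infty$. So the vector $(x_{n,i}(0))_i$ is eventually periodic in $n$, with computable preperiod and period. Using Lemma~\ref{lem:basic}(a), we can check whether some $T_{n,i}$ is singular, in which case there is no gap. If none is, the edges from the vertices with value $\infty$ to their parents form a perfect matching.

For a tree with a perfect matching, $|(H^{-1})_{vv'}|=1$ if the path from $v$ to $v'$ is alternating and begins and ends with matching edges, and all other entries vanish \cite{godsil}. The degrees are bounded. Hence the operator norms of $H^{-1}$ are bounded if and only if the lengths of the alternating paths are. Every path consists of two descending pieces, and a descending path is alternating exactly when the values $0$ and $\infty$ alternate along it. Form a finite directed graph from the units of one period, identifying generations modulo the period and keeping the edges from parent to child whose ends have different values. The rule is gapped if and only if this graph has no directed cycle.
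\end{proof}

\subsection{One repeat unit: the density is singular}

Let $k=1$, so that the unit $B$ has $\theta\ge2$ sites, and drop the type index. Let $H_B$ be the block of $H$ on $B$, let $o$ be the root, and let $K$ be the diagonal matrix counting the sites at each vertex. Then $x_{n+1}=f_z(x_n)$, where
\be
f_z(x)=\bigl[(z-H_B-xK)^{-1}\bigr]_{oo}.
\label{eq:f}
\ee
Denote by $d\le\theta$ the degree of $f_z$ as a rational function of $x$, for generic $z$.

\begin{theorem}\label{th:one}
For every rule with one repeat unit, and for both choices of $H$, the measure $\rho$ is singular with respect to Lebesgue measure. More precisely:
\begin{enumerate}
\item if $d<\theta$, then $\rho$ is purely atomic;
\item if $d=\theta$, then $\rho$ has finitely many atoms and a nonzero singular continuous part.
\end{enumerate}
\end{theorem}

We use Zdunik's theorem \cite{zdunik}: if the measure of maximal entropy of a rational map of degree at least two has Hausdorff dimension $\delta$ and is not singular with respect to the $\delta$-dimensional Hausdorff measure, then all critical points of the map have finite orbits. Passing by rescaling from the parameter plane to the dynamical plane is a familiar device in complex dynamics. See \cite{gauthier} for a related rigidity theorem, with area in place of length.

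\begin{proof}
If $d<\theta$, then $\deg x_{n+1}\le d\deg x_n+O(1)$, and Lemma~\ref{lem:basic}(d) applies. From now on $d=\theta$.

\emph{The potential.} Let $\chi_n$ be the characteristic polynomial of $H$ on $T_n$, and put $\Xi_n=(x_n\chi_n,\chi_n)$. This is a pair of polynomials. Write \eq{eq:f} by Cramer's rule and homogenize the numerator and the denominator to degree $\theta$. We obtain a homogeneous polynomial lift $\hat f_z:\CC^2\to\CC^2$ of $f_z$. Since $\chi_{n+1}=\chi_n^\theta\det(z-H_B-x_nK)$, we have $\Xi_{n+1}=\hat f_z(\Xi_n)$. Let $\calE$ be the set of $z\in\CC$ at which $\Xi_0(z)=0$ or the two components of $\hat f_z$ have a common nontrivial zero. It is finite because $d=\theta$.

We need the following standard facts \cite{hp}. The limit
\[
G(z,\Xi)=\lim_{n\to\infty}\theta^{-n}\ln\|\hat f_z^{\,n}(\Xi)\|
\]
is continuous for $z\notin\calE$ and $\Xi\ne0$. It satisfies $G(z,t\Xi)=G(z,\Xi)+\ln|t|$ and $G(z,\hat f_z\Xi)=\theta G(z,\Xi)$. The distributional Laplacian of $x\mapsto G(z,(x,1))$ is $2\pi\mu_z$, where $\mu_z$ is the measure of maximal entropy of $f_z$. This measure is invariant and ergodic \cite{lyubich}.

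For nonreal $z$ we have $|x_n(z)|\le1/|\mathrm{Im}\,z|$. So Lemma~\ref{lem:basic}(b) gives $\kappa\,G(z,\Xi_0(z))=\int\ln|z-E|\,d\rho(E)$ for nonreal $z\notin\calE$. Therefore
\be
\nabla_z^2\,G(z,\Xi_n(z))=\frac{2\pi}\kappa\,\theta^n\rho\qquad\text{on }\CC\setminus\calE .
\label{eq:pot}
\ee
The potential of $\rho$ is locally bounded outside $\calE$, so all atoms lie in $\calE$.

The continuous part is nonzero. Indeed, let $\Pi$ be a real monic polynomial of degree $l$. In a tree, $|\Pi(H)_{vv'}|=1$ whenever $v$ and $v'$ are at distance $l$. For large $n$, every vertex $v$ of $T_n$ has such a partner $v'$. Hence $\int\Pi^2d\rho\ge1$, and $\rho$ cannot have finite support.

\emph{Rescaling.} Suppose that $\rho$ has an absolutely continuous part. Then its distribution function has a finite positive derivative at uncountably many real $E\notin\calE$. Fix such an $E$ and put $z_n(\zeta)=E+\theta^{-n}\zeta$. In the variable $\zeta$, the measures $\theta^n\rho$ converge to a positive multiple of Lebesgue measure on $\RR$. By Lemma~\ref{lem:basic}(b), the polynomials $\chi_n\circ z_n$ have a bounded number of zeros in $[-1,1]$, and all their zeros are real. Passing to a subsequence, we find a disc with a real center $\zeta_0$ on which none of them vanishes.

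The function $\phi_n=x_n\circ z_n$ is a positive combination of terms $1/(\zeta-\zeta')$, with real $\zeta'$ outside this disc. So on the concentric disc of half the radius,
\[
|\phi_n(\zeta)-\phi_n(\zeta_0)|\le2\,|\zeta-\zeta_0|\,|\phi_n'(\zeta_0)| .
\]
Put $t_n=1+|\phi_n(\zeta_0)|+|\phi_n'(\zeta_0)|$. Along a further subsequence, the pairs $(\phi_n,1)/t_n$ converge to a holomorphic pair $\Xi_*(\zeta)$, which by the choice of $t_n$ is not identically zero. Choose a smaller disc $D$ with a real center, on whose closure $\Xi_*\ne0$.

On $D$, the function $G(z_n,(\phi_n,1)/t_n)$ differs from $G(z_n,\Xi_n(z_n))$ by the harmonic function $\ln|t_n\chi_n(z_n)|$. It converges uniformly to $G(E,\Xi_*)$. By \eq{eq:pot}, the Laplacian of $G(E,\Xi_*(\zeta))$ is a positive multiple of Lebesgue measure on $D\cap\RR$. In particular, the ratio $\phi$ of the components of $\Xi_*$ is not constant, for otherwise this function would be harmonic. Shrinking $D$ again, we may assume that $\phi$ is finite and injective. Then the restriction of $\mu_E$ to $\phi(D)$ is equivalent to length on a real segment.

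By ergodicity, the preimages of this segment under the iterates of $f_E$ carry all of $\mu_E$. So $\mu_E$ has dimension one and is not singular with respect to length. By Zdunik's theorem, all critical orbits of $f_E$ are finite.

\emph{Large energies.} For each such $E$ there are $l<l'$ such that $f_E^{\,l}$ and $f_E^{\,l'}$ agree at every critical point of $f_E$. For fixed $l,l'$, this condition defines a constructible subset of $\CC\setminus\calE$, which is finite or cofinite. We have uncountably many $E$, so one of these sets is cofinite. Thus $f_z$ has finite critical orbits for all large real $z$. Every cycle of such a map is repelling or superattracting \cite[Corollary~14.5]{milnor}.

However, for large real $z$ the map \eq{eq:f} sends $[0,1]$ into itself, and on this interval
\[
f_z'(x)=\sum_vK_{vv}\bigl[(z-H_B-xK)^{-1}\bigr]_{ov}^2\in(0,1).
\]
So $f_z$ has an attracting fixed point which is not superattracting. This contradiction completes the proof.
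\end{proof}

For the full binary tree and the adjacency matrix, $f_z(x)=1/(z-2x)$, so $d=1<\theta$. This is the atomic case found in \cite{kmnv}. Now lengthen one of the two arms by a single bond, so that the unit consists of two adjacent vertices with one site each, and keep a single vertex as the end group. Then
\[
f_z(x)=\frac{z-x}{(z-x)^2-1},\qquad d=\theta=2,\qquad\calE=\varnothing .
\]
All peaks disappear, and the density is purely singular continuous.

\section{Conclusion}

We have examined how much of the exactly solvable picture of \cite{kmnv} survives for general self-similar dendrimers.
\begin{itemize}
\item With one repeat unit the spectral density is always singular. The degree of one rational function determines whether it is purely atomic.
\item With sufficiently many repeat units, no algorithm decides whether the energy $1$ lies in a gap. This is so even for molecules of functionality three whose density is purely atomic, and it applies to both the resonance and the relaxation spectrum.
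\item For the adjacency matrix, with no bound imposed on the degrees, zero is the only totally real algebraic integer at which the gap problem is decidable.
\end{itemize}

Theorem~\ref{th:main} also limits what can be learned from numerics. For a machine with undecidable halting problem, no computable positive function of $m$ bounds the width of the gap from below in all gapped cases. Otherwise one could recognize the gapless cases by diagonalizing successive generations, and the gapped ones by running the machine.

We have not tried to minimize the number of repeat units, and we do not know whether the gap problem is decidable for one unit, or at algebraic energies which are not tree eigenvalues. The proof of Theorem~\ref{th:one} relies on dynamics in one variable, and it leaves open whether the density is singular for every rule with several units.

\end{document}
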